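\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Restricted Isometry in Non-Common Band SAR Interferometry via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-common band SAR interferometry recovers an interferogram from one high-resolution image and one low-resolution image by compressive sensing. Its theoretical basis is a theorem of Yang, Chen, Chen, Xi and Liu, which says that random speckle phases give the sensing matrix the restricted isometry property. Their argument combines Talagrand's inequality with a covering net. In this paper, we prove the theorem with no concentration inequality and no net. We first observe that the Gram error on a fixed support, as a function of the phases, is an eigenfunction of the Laplacian. One integration by parts then bounds all even moments of its Frobenius norm, and Markov's inequality and a union bound finish the proof. The result is also stronger: the constant falls from $576$ to $21$, a logarithm of the distortion disappears, and the error is controlled in Frobenius norm.
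\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{on-common} band synthetic aperture radar interferometry (NCB-InSAR) was introduced by Yang et al.\ \cite{Yang} to combine a high-resolution (HR) master image with a low-resolution (LR) slave image. It treats interferogram formation as a compressive sensing (CS) problem with the sensing matrix
\begin{equation}\label{model}
  \bA=\bQ\,\mathrm{diag}(\bm\theta)\,\bW .
\end{equation}
Here $\bQ$ is a lowpass filter that keeps a fraction $\alpha\beta$ of the spectrum, $\bm\theta$ holds the random speckle phases of the $K$ master pixels, and $\bW$ is an orthonormal basis. The main theorem of \cite{Yang} is a restricted isometry property (RIP) for $\bA$. It states that the $k$-th restricted isometry constant is less than $\delta\in(0,1)$ with probability exceeding $1-\eta$ whenever
\begin{equation}\label{old}
  \alpha\beta\ge\frac{576\norm{\bW}_{k,\infty}^2}{\delta^2}
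  \Big(k\log\frac{eK}{k}+k\log\frac{36}{\delta}+\log\frac4\eta\Big),
\end{equation}
where $\norm{\bW}_{k,\infty}$ is the maximum of $\norm{\bW\bx}_\infty$ over all $k$-sparse unit vectors $\bx\in\mathbb C^K$.

The usual proof of such a result has two stages \cite{Baraniuk}. The first is a concentration inequality for $\norm{\bA\bx}_2$ with $\bx$ fixed. In \cite{Yang} it comes from Talagrand's inequality and a computation of the median. The simplest alternative we know is the Hanson--Wright inequality, which Rudelson and Vershynin proved by decoupling and Gaussian comparison \cite{RV}, and Ziemann proved without decoupling \cite{Ziemann}. In either case a second stage is needed, in which one builds a net of the sphere, bounds its size, and extends the estimate from the net to the sphere. Chaining methods \cite{KMR,Zhang} give a better dependence on $k$, with considerably longer proofs.

This paper replaces both stages by one calculation, which draws on two earlier ideas. On the one hand, Nelson and Nguyen avoided nets for sparse embeddings by computing the second moment of the Frobenius norm of the Gram error \cite[Theorem~3]{NN}. We use the same norm, but a union bound over supports requires high moments. Rauhut bounded high moments of the Gram error for partial circulant matrices by a noncommutative Khintchine inequality \cite{Rauhut}. On the other hand, Chatterjee's form of Stein's method bounds moments through a summation by parts and H\"older's inequality, and exploits a variance that is bounded by the variable itself \cite[Theorem~1.5]{Chatterjee}. Matrix and semigroup versions appear in \cite{Mackey,HT}, and Meckes applied Stein's method to eigenfunctions of the Laplacian \cite{Meckes}. Our calculation follows this pattern, but uses no theorem from these works.

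This paper makes two contributions:
\begin{enumerate}
  \item We prove the theorem of \cite{Yang} from integration by parts, the Cauchy--Schwarz, Jensen and Markov inequalities, and a union bound. The key point is that the sparsity and the moment order enter the estimate through their sum, so the Frobenius norm suffices.
  \item With no further work, the proof gives a stronger conclusion under a weaker condition than (\ref{old}).
\end{enumerate}

Section II recalls the sensing model. Section III states the moment bound and the RIP theorem and compares them with earlier results. Section IV concludes. The complete proof is in Appendices A and B.

\subsection*{Notation}
We write $j=\sqrt{-1}$, and logarithms are natural. For a matrix $\mathbf X$, the symbols $\mathbf X^*$, $\norm{\mathbf X}_2$ and $\norm{\mathbf X}_F$ stand for its adjoint, spectral norm and Frobenius norm, and $\mathbf X_S$ consists of the columns indexed by $S$. Hermitian matrices carry the real inner product $\langle\mathbf X,\mathbf Y\rangle=\mathrm{tr}(\mathbf X\mathbf Y)$. The unitary $N\times N$ discrete Fourier transform matrix is $\bF_N$, the identity is $\bI$, and $\otimes$ is the Kronecker product. Our $\bA$ and $\bm\theta$ are the $\bA_m$ and $\bm\theta_m$ of \cite{Yang}.

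\section{Background}
This section fixes the model of \cite{Yang} and records the two properties of the filter that we need.

\subsection{Lowpass Filtering}
The HR image has $K=NL$ pixels on an $N\times L$ grid. The LR image has size $\alpha N\times\beta L$, where $\alpha,\beta\in(0,1)$ are the resolution ratios. The filter is
\begin{equation}\label{filter}
  \bQ=\frac{1}{\sqrt{\alpha\beta}}
  (\bF_{\beta L}\otimes\bF_{\alpha N})^*\,\bm\Omega\,(\bF_L\otimes\bF_N),
\end{equation}
where $\bm\Omega$ consists of the $\alpha\beta K$ rows of the identity that select the common band. Both Kronecker products are unitary, and every entry of $\bF_L\otimes\bF_N$ has modulus $K^{-1/2}$. Hence $\bQ$ and its columns $\bq_1,\dots,\bq_K$ satisfy
\begin{equation}\label{frame}
  \norm{\bq_i}_2=1,\qquad \bQ\bQ^*=\frac{1}{\alpha\beta}\bI .
\end{equation}

\subsection{Speckle Phases and Sparse Basis}
Speckle is modeled by $\theta_i=e^{j\phi_i}$, where $\phi_1,\dots,\phi_K$ are independent and uniform on $[-\pi,\pi]$. The interferogram is $\bW\bx$, where $\bW$ is a fixed $K\times K$ unitary matrix and $\bx$ is sparse. Up to noise, the LR image is $\bA\bx$.

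\section{RIP Analysis}
We first express the RIP through Gram matrices, and then state a moment bound and the theorem that follows from it.

\subsection{RIP and Gram Errors}
For $1\le k\le K$, the restricted isometry constant $\delta_k$ is the maximum of $\big|\norm{\bA\bx}_2^2-1\big|$ over all $k$-sparse unit vectors. A small value of $\delta_{2k}$ guarantees robust recovery of $k$-sparse vectors by $\ell_1$ minimization \cite{Candes}. Define the \emph{Gram error} on a support $S\subseteq\{1,\dots,K\}$ by
\begin{equation}
  \bG_S=\bA_S^*\bA_S-\bI .
\end{equation}
Since $\bG_S$ is Hermitian,
\begin{equation}\label{ric}
  \delta_k=\max_{|S|=k}\norm{\bG_S}_2\le\max_{|S|=k}\norm{\bG_S}_F .
\end{equation}

\subsection{Speckle Effect and Moment Bound}
The randomness of the speckle enters through the following estimate.

\begin{lem}\label{moment}
Let $|S|=k$, let $p\ge2$ be an even integer, and put $\varepsilon=\norm{\bW}_{k,\infty}^2/(\alpha\beta)$. Then $r=(\E\norm{\bG_S}_F^p)^{1/p}$ satisfies
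\begin{equation}\label{mom}
  r^2\le2\varepsilon(k+p-2)(1+r).
\end{equation}
\end{lem}

\emph{Proof:} The calculation is in Appendix A.
\vspace{0.4em}

Lemma~\ref{moment} treats all vectors supported on $S$ at once, and it covers both sides of the RIP. Taking $p$ just above the logarithm of the number of supports divided by $\eta$ leads to the main result.

\begin{thm}\label{main}
Let $1\le k\le K$ and $\delta,\eta\in(0,1)$. If
\begin{equation}\label{new}
  \alpha\beta\ge\frac{21\norm{\bW}_{k,\infty}^2}{\delta^2}
  \Big(k\log\frac{eK}{k}+k+\log\frac1\eta\Big),
\end{equation}
then, with probability exceeding $1-\eta$,
\begin{equation}\label{concl}
  \delta_k\le\max_{|S|=k}\norm{\bG_S}_F<\delta .
\end{equation}
\end{thm}

\emph{Proof:} The deduction from Lemma~\ref{moment} is in Appendix B.
\vspace{0.4em}

Since $576>21$, $\log(36/\delta)>1$ and $\log(4/\eta)>\log(1/\eta)$, condition (\ref{old}) implies (\ref{new}). Thus Theorem~\ref{main} contains \cite[Theorem~1]{Yang}, with its stated constant, for every orthonormal basis and the whole range of parameters.

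\subsection{Connections to Modulated Tight Frames}
The entries of the two-dimensional cosine basis have modulus at most $2/\sqrt K$. For this basis $\norm{\bW}_{k,\infty}^2\le4k/K$, so both (\ref{old}) and (\ref{new}) are quadratic in $k$. By (\ref{frame}), $\bQ$ is a unit-norm tight frame, and $\bA$ therefore belongs to the class studied by Zhang et al. For this basis, their result \cite[Theorem~III.2]{Zhang} gives the RIP with $\alpha\beta$ of order $\delta^{-2}k\log^2k\log^2K/K$, which is better for large $k$. We do not reprove that result. In fact, the argument behind Welch's bound \cite{Welch} shows that the stronger conclusion (\ref{concl}) requires a quadratic condition.

\begin{prop}\label{lower}
For every choice of the phases,
\begin{equation}
  \max_{|S|=k}\norm{\bG_S}_F^2\ge\frac{k(k-1)}{K-1}\Big(\frac1{\alpha\beta}-1\Big).
\end{equation}
\end{prop}

\emph{Proof:} By (\ref{frame}), $\alpha\beta\bA^*\bA$ is an orthogonal projection of rank $\alpha\beta K$. Hence $\norm{\bA^*\bA-\bI}_F^2=K/(\alpha\beta)-K$. If $S$ is chosen uniformly among the sets of size $k$, each entry of $\bA^*\bA-\bI$ lies in the block $\bG_S$ with probability at least $\frac{k(k-1)}{K(K-1)}$. Averaging over $S$ proves the claim.\hfill$\square$

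\subsection{Discussions}
The proof of Theorem~\ref{main} uses only the column norms and the spectral norm of $\bQ$. The theorem therefore holds for every fixed $\bQ$ with unit-norm columns, with $\norm{\bQ}_2^{-2}$ in place of $\alpha\beta$. This covers any known spectral window $\bQ=\mathrm{diag}(\mathbf h)(\bF_L\otimes\bF_N)$ with $\norm{\mathbf h}_2^2=K$, for which $\alpha\beta$ becomes $\norm{\mathbf h}_\infty^{-2}$.

The proof also avoids two steps that need repair in the arXiv version of \cite{Yang}. First, its Appendix A finds the median by asserting that $\norm{\bA\bx}_2^2$ is symmetrically distributed about $1$ for a unit vector $\bx$. This fails in general. If $N=L=2$, $\alpha=\beta=1/2$ and all entries of $\bW\bx$ equal $1/2$, then $\norm{\bA\bx}_2^2=|\theta_1+\dots+\theta_4|^2/4$, which is never negative but exceeds $2$ with positive probability. Second, its Appendix B uses a covering number for $\mathbb R^k$, although the vectors range over $\mathbb C^k$. Theorem~\ref{main} shows that the theorem of \cite{Yang} is nevertheless correct as stated.

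\section{Conclusion}
This paper gave an elementary proof of the RIP theorem for NCB-InSAR. Its main features are:
\begin{enumerate}
  \item One integration by parts in the speckle phases replaces the concentration inequality, the median computation and the covering argument.
  \item The Gram errors are bounded in Frobenius norm, with the constant $21$ in place of $576$ and without the factor $\log(36/\delta)$.
\end{enumerate}
Like \cite{Yang}, we assume independent uniform phases. Correlated speckle, as found in oversampled images, is not covered.

\appendices
\section{Proof of Lemma 1}
Write $\bG=\bG_S$, $R=\norm{\bG}_F$, $w=\norm{\bW}_{k,\infty}$ and $\partial_i=\partial/\partial\phi_i$. Let $\bv_1^*,\dots,\bv_K^*$ be the rows of $\bW_S$. Then $\sum_i\bv_i\bv_i^*=\bI$ by orthonormality, and $\norm{\bv_i}_2\le w$ by the definition of $w$.

First, we integrate by parts. Since $\bA_S=\sum_i\theta_i\bq_i\bv_i^*$ and $\norm{\bq_i}_2=1$, the terms of $\bA_S^*\bA_S$ with equal indices sum to $\bI$. Thus
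\begin{equation}
  \bG=\sum_{a\ne b}e^{j(\phi_b-\phi_a)}(\bq_a^*\bq_b)\,\bv_a\bv_b^* .
\end{equation}
Differentiating each term gives $\sum_i\partial_i^2\bG=-2\bG$. We take the inner product of this identity with $R^{p-2}\bG$ and average over the phases. As $p$ is even, both factors are trigonometric polynomials, so integration by parts produces no boundary terms:
\begin{equation}\label{parts}
\begin{split}
  2\,\E R^p
  &=\sum_i\E\big\langle\partial_i(R^{p-2}\bG),\partial_i\bG\big\rangle\\
  &=\E\Big[R^{p-2}\sum_i\norm{\partial_i\bG}_F^2\Big]\\
  &\quad+(p-2)\,\E\Big[R^{p-4}\sum_i\langle\bG,\partial_i\bG\rangle^2\Big].
\end{split}
\end{equation}
Here we used $\partial_i(R^2)=2\langle\bG,\partial_i\bG\rangle$. The last term is absent when $p=2$.

Next, we bound the two sums. Let $\bb_i$ be the $i$-th column of $\mathbf B=\bA_S^*\bQ$. From $\partial_i\bA_S=j\theta_i\bq_i\bv_i^*$ we get
\begin{equation}
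  \partial_i\bG=j\theta_i\bb_i\bv_i^*+(j\theta_i\bb_i\bv_i^*)^* .
\end{equation}
Hence $\norm{\partial_i\bG}_F\le2w\norm{\bb_i}_2$, and by Cauchy--Schwarz,
\begin{equation}
  |\langle\bG,\partial_i\bG\rangle|\le2|\bv_i^*\bG\bb_i|\le2w\norm{\bG\bb_i}_2 .
\end{equation}
The matrix $\mathbf B$ has $k$ rows. Also $\norm{\bA_S}_2^2=\norm{\bI+\bG}_2\le1+R$, so (\ref{frame}) gives $w^2\norm{\mathbf B}_2^2\le\varepsilon(1+R)$. Therefore
\begin{align}
  \sum_i\norm{\partial_i\bG}_F^2
  &\le4w^2\norm{\mathbf B}_F^2\le4\varepsilon k(1+R),\label{sum1}\\
  \sum_i\langle\bG,\partial_i\bG\rangle^2
  &\le4w^2\norm{\bG\mathbf B}_F^2\le4\varepsilon R^2(1+R).\label{sum2}
\end{align}

Finally, we insert (\ref{sum1}) and (\ref{sum2}) into (\ref{parts}). Jensen's inequality gives $\E R^s\le r^s$ for $0\le s\le p$, so
\begin{equation}
\begin{split}
  r^p&\le2\varepsilon(k+p-2)\,\E\big[R^{p-2}+R^{p-1}\big]\\
  &\le2\varepsilon(k+p-2)\,r^{p-2}(1+r).
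\end{split}
\end{equation}
If $r>0$, dividing by $r^{p-2}$ gives (\ref{mom}). If $r=0$, there is nothing to prove.\hfill$\square$

\section{Proof of Theorem 1}
Put $\ell=k\log(eK/k)+\log(1/\eta)>0$, and let $p$ be the even integer with $\ell<p\le\ell+2$. Condition (\ref{new}) says that $\varepsilon(k+\ell)\le\delta^2/21$. Since $e^2+e<21/2$ and $\delta<1$, Lemma~\ref{moment} gives, for each $S$ of size $k$,
\begin{equation}
  \frac{r^2}{1+r}\le\frac{2\delta^2}{21}<\frac{\delta^2}{e^2+e\delta}
  =\frac{(\delta/e)^2}{1+\delta/e}.
\end{equation}
The function $t^2/(1+t)$ is increasing for $t\ge0$, so $r<\delta/e$. By Markov's inequality, $\mathbb P\{\norm{\bG_S}_F\ge\delta\}\le(r/\delta)^p<e^{-\ell}$. There are $\binom Kk\le(eK/k)^k$ supports, and so
\begin{equation}
  \mathbb P\Big\{\max_{|S|=k}\norm{\bG_S}_F\ge\delta\Big\}
  <\Big(\frac{eK}{k}\Big)^ke^{-\ell}=\eta .
\end{equation}
Together with (\ref{ric}), this proves the theorem.\hfill$\square$

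\end{document}
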